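# Frozen Costates in Robust Training: Exact Rates and Stability Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The YOPO algorithm lowers the cost of adversarial training by reusing one backpropagated costate for $n$ updates of the adversary. The existing analysis charges for this reuse an error proportional to $(n-1)^2$, which no number of backpropagations removes. We ask how the worst-case behavior actually depends on $n$. For a strongly concave inner problem, there is no such error until $n$ reaches a threshold, and beyond it the adversary can end at the least harmful perturbations. We locate the threshold to leading order. On an explicit range of $n$ we also find the exact worst-case contraction per backpropagation, over all nonlinear networks and convex perturbation sets satisfying our assumptions. It improves strictly with $n$. In the limit of many cheap updates, this gives a choice of $n$ that needs at most $4/3$ times the worst-case number of backpropagations of any schedule.

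## 1. Introduction

Adversarial training solves a min-max problem in which an adversary perturbs each input before every parameter update (Madry et al., 2018). With projected gradient descent (PGD), each step of the adversary costs a backpropagation. Zhang et al. (2019) observed that in the optimal control formulation the perturbation enters only the Hamiltonian of the first layer. Their algorithm, YOPO-$m$-$n$, computes the costate $m$ times and takes $n$ first-layer steps after each computation.

Seidman, Fazlyab, Preciado and Pappas (2020) analyzed this method by treating the frozen costate as an inexact gradient oracle. Their error bound has the form
$$C_1(1-\mu/L)^{mn+1}+C_2(n-1)^2, \tag{1}$$
where $\mu$ and $L$ are the strong concavity and smoothness constants of the inner problem. It suggests that each extra step trades speed for accuracy. Since (1) is only an upper bound, it leaves open whether this tradeoff exists, how many backpropagations freezing saves, and at which $n$ the method fails.

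In this paper we answer these questions in terms of one further constant $\Lambda$, which measures how quickly a costate becomes stale. With step size $\alpha$ and $n$ in an explicit range, the worst-case factor by which one backpropagation reduces the adversary's optimality gap is exactly
$$\left(\frac{\Lambda+\mu\,(1-\alpha\mu-\alpha\Lambda)^n}{\Lambda+\mu}\right)^2 .$$
When $\Lambda\ge\mu$, linear convergence persists until $\alpha\Lambda n\approx2$ and then fails.

Our rate extends the exact rate of the projected gradient method (Taylor et al., 2018), which is the case $n=1$. Tight analyses of inexact gradient methods treat errors proportional to the current gradient (de Klerk et al., 2020; Gannot, 2022; Vernimmen and Glineur, 2025). The error of a frozen costate grows with the distance from the last backpropagation and can exceed the gradient.

Freezing an additive part of a gradient is well studied in distributed optimization (Karimireddy et al., 2020; Luo et al., 2025), where methods with momentum attain accelerated rates (Kovalev et al., 2022; Bylinkin et al., 2026). Those results determine complexity at best up to constant factors and assume a Lipschitz error. A frozen costate multiplies a moving Jacobian, and we assume only a bound on the size of the error. To our knowledge, neither the exact rate nor the threshold was known under such a bound.

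**Preliminaries and Notation:** Norms are Euclidean. The set $\mathcal X$ is compact and convex, with diameter $D(\mathcal X)$, projection $\Pi_{\mathcal X}$, and normal cone $N_{\mathcal X}(\eta)$ at $\eta$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The Jacobian of $f$ is $Df$.

## 2. Formulation of the Adversary's Problem

Let $\mathcal A_i(\eta,\theta)$ be the loss of a network with parameters $\theta$ on the $i$-th of $S$ data points, perturbed by $\eta$. Training seeks to minimize the robust loss
$$\mathcal R(\theta)=\frac1S\sum_{i=1}^S\max_{\eta\in\mathcal X}\mathcal A_i(\eta,\theta).$$
The adversary works with $i$ and $\theta$ fixed, so we omit them and write
$$\mathcal A(\eta)=\Psi(f(\eta)).$$
Here $f(\eta)$ is the output of the first layer on the perturbed input, and $\Psi$ is the composition of the remaining layers with the loss. Both are continuously differentiable. The adversary's optimality gap is
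$$F(\eta)=\max_{\mathcal X}\mathcal A-\mathcal A(\eta).$$

## 3. The Frozen Costate Algorithm

A backpropagation at $\eta$ returns the costate $p(\eta)=-\nabla\Psi(f(\eta))$, and $\nabla F(\eta)=Df(\eta)^\top p(\eta)$. A *round* started at $\eta_0\in\mathcal X$ computes $p(\eta_0)$ once and then descends the Hamiltonian $\langle p(\eta_0),f(\eta)\rangle$:
$$\eta_{k+1}=\Pi_{\mathcal X}\big[\eta_k-\alpha\,Df(\eta_k)^\top p(\eta_0)\big],\qquad k=0,\dots,n-1. \tag{2}$$
For each point of a mini-batch, YOPO-$m$-$n$ runs $m$ rounds, each starting where the last ended. It then takes a gradient step of size $\gamma$ in $\theta$ at the final perturbations. Setting $n=1$ gives PGD.

## 4. Sharp Convergence Analysis of Adversarial Training

We first study one round and then pass to training. The lower bounds come from two scalar networks. The upper bounds use Lyapunov functions built from the trajectories of these networks, in the spirit of performance estimation (Drori and Teboulle, 2014) and quadratic constraints (Lessard et al., 2016). The proofs are in the appendix.

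**Assumption 1.** There is $\Lambda>0$ such that for all $\eta,\eta'\in\mathcal X$,
$$\|Df(\eta)^\top(p(\eta)-p(\eta'))\|\le\Lambda\|\eta-\eta'\|.$$

If $\|Df\|\le K$ on $\mathcal X$ and $\Psi$ is $\beta$-smooth, we may take $\Lambda=K^2\beta$. The assumption therefore follows from the Lipschitz conditions of Seidman et al. Unlike $L$, this constant does not involve the curvature of the first layer.

**Assumption 2.** For some $0<\mu<L$, the loss $\mathcal A$ is $\mu$-strongly concave and $L$-smooth on the set of points within distance $D(\mathcal X)$ of $\mathcal X$.

Seidman et al. assume strong concavity on $\mathcal X$ itself. We use points outside $\mathcal X$ only in Theorem 2. The next assumption is needed only for the result on training.

**Assumption 3.** Assumptions 1 and 2 hold for all $i$ and $\theta$, and $\nabla_\theta\mathcal A_i$ is $L_{\theta\eta}$-Lipschitz in $\eta$. The robust loss is $L_{\mathcal R}$-smooth and bounded below. The mini-batch gradient at the exact maximizers is an unbiased estimate of $\nabla\mathcal R$ with variance at most $\sigma^2$.

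Smoothness of $\mathcal R$ follows from the usual Lipschitz conditions on the partial gradients (Sinha et al., 2018).

Our main object is the worst-case contraction per backpropagation,
$$\mathcal Q(\alpha,n)=\sup\frac{F(\eta_n)}{F(\eta_0)}.$$
The supremum is over all dimensions, sets $\mathcal X$ and networks satisfying Assumptions 1 and 2, and over all nonoptimal $\eta_0\in\mathcal X$. After $m$ rounds the gap is at most $\mathcal Q^m$ times its initial value.

**Lemma 1.** Let $\lambda\in[\mu,L]$, $|\chi|\le\Lambda$, $\varepsilon>0$ and $\mathcal X=[-1,1]$. The network
$$f(\eta)=\left(\eta,\tfrac{\varepsilon}{2}\eta^2\right),\qquad \Psi(u_1,u_2)=-\tfrac{\chi}{2}u_1^2-\tfrac{\lambda-\chi}{\varepsilon}u_2$$
has loss $-\lambda\eta^2/2$ and satisfies Assumptions 1 and 2. If $0\le\alpha(\lambda-\chi)\le1$, one round maps $\eta$ to
$$\Pi_{\mathcal X}\Big[\Big(1-\alpha\lambda\sum_{k=0}^{n-1}\big(1-\alpha(\lambda-\chi)\big)^k\Big)\eta\Big].$$

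We call $(\lambda,\chi)=(\mu,-\Lambda)$ the *slow network* and $(\lambda,\chi)=(\max\{\mu,\Lambda\},\Lambda)$ the *overshooting network*. Both have $K^2\beta=(1+\varepsilon^2)\Lambda$, so our lower bounds do not exploit the generality of Assumption 1. The first theorem shows that on an explicit range of $n$, no network is worse than the slow one.

**Theorem 2 (Exact Rate).** Let $\alpha L\le1$ and $\zeta:=1-\alpha(\mu+\Lambda)>0$. If
$$n\le1+\frac{2\log\big(1+(1+\mu/\Lambda)\sqrt{1-\alpha L}\,\big)}{\log(1/\zeta)}, \tag{3}$$
then
$$\mathcal Q(\alpha,n)=\rho_n^2,\qquad \rho_n=\frac{\Lambda+\mu\zeta^n}{\Lambda+\mu}.$$
For every $m$, the worst-case ratio of the final gap to the initial gap after $m$ rounds is exactly $\rho_n^{2m}$.

For example, if $\alpha=1/(2L)$ and $L\gg\Lambda\gg\mu$, then (3) allows $\alpha\Lambda n$ up to about $1.07$. Convergence continues past this range.

**Theorem 3 (Stability Threshold).** Let $\alpha L\le1$.

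1. If $\alpha\Lambda\min\{2n-2,\;n+4\sqrt n\}<2$, then $\mathcal Q(\alpha,n)<1$.
2. If $\mu\le\Lambda\le L$ and $\alpha\Lambda n>2$, the adversary fails on the overshooting network. From every nonoptimal start, it eventually alternates between the two *minimizers* of the loss on $\mathcal X$.

YOPO is intended for problems with many cheap steps per backpropagation. In that limit the relevant quantity is the time $\tau=\alpha n$ for which the costate stays frozen, and we can find the threshold for every ratio $\Lambda/\mu$. Define
$$\rho(\tau)=\frac{\Lambda+\mu e^{-(\mu+\Lambda)\tau}}{\Lambda+\mu},\qquad \tau_1=\frac{2\log(2+\mu/\Lambda)}{\mu+\Lambda},$$
$$\tau^\star=\begin{cases}2/\Lambda,&\Lambda\ge\mu,\\[2pt] \dfrac1{\mu-\Lambda}\log\dfrac{\mu}{2\Lambda-\mu},&\mu/2<\Lambda<\mu,\\[6pt] \infty,&\Lambda\le\mu/2.\end{cases}$$

**Theorem 4 (Many Inner Steps).** Fix $\mu,\Lambda,\tau>0$, set $\alpha=\tau/n$, and let $n\to\infty$. Let $L$ depend on $n$ in any way such that $\max\{\mu,\Lambda\}<L\le1/\alpha$.

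1. If $\tau\le\tau_1$, then $\mathcal Q(\alpha,n)\to\rho(\tau)^2$.
2. If $\tau<\tau^\star$, then $\limsup\mathcal Q(\alpha,n)<1$. If $\tau>\tau^\star$, the failure described in Theorem 3 occurs for all large $n$.
3. There is an absolute constant $c_0>0$ such that, if $\Lambda\ge\mu$ and $\tau<2/\Lambda$, then for all large $n$,
$$c_0\min\{\mu\tau,\,2-\Lambda\tau\}\le1-\mathcal Q(\alpha,n)\le2\min\{\mu\tau,\,2-\Lambda\tau\}.$$

These results pass to training through a standard argument for biased stochastic gradients (Ghadimi and Lan, 2013; Ajalloeian and Stich, 2020).

**Theorem 5 (Convergence of Training).** Let Assumption 3 hold, and suppose that every run of the adversary starts with gap at most $\Delta_{\mathcal A}$. Put $\Delta=\mathcal R(\theta^0)-\inf\mathcal R$ and $\gamma=\min\{1/(2L_{\mathcal R}),\sqrt{\Delta/(L_{\mathcal R}\sigma^2N)}\}$. Then the iterates of YOPO-$m$-$n$ satisfy
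$$\frac1N\sum_{r=0}^{N-1}\mathbb E\|\nabla\mathcal R(\theta^r)\|^2\le4\sigma\sqrt{\frac{L_{\mathcal R}\Delta}{N}}+\frac{4L_{\mathcal R}\Delta}{N}+\frac{2L_{\theta\eta}^2\Delta_{\mathcal A}}{\mu}\,\mathcal Q(\alpha,n)^m .$$
Under the conditions of Theorem 2, there is an instance on which the left side equals the last term for every $N$.

The last term replaces (1), and it vanishes geometrically in $m$ whenever $\mathcal Q<1$. On the range (3) it decreases strictly with $n$, so extra steps cost no accuracy there. When $\Lambda\gg\mu$, part 3 of Theorem 4 shows that progress per backpropagation stays of order $\mu/\Lambda$ throughout $1\le\Lambda\tau\le2-\mu/\Lambda$. It collapses only in a narrow window before the threshold. This is compatible with the abrupt loss of accuracy reported by Seidman et al. on MNIST, although we have not checked our assumptions on those networks.

The results also say how to choose $n$. On the slow network, with $\alpha(\mu+\Lambda)\le1$, every round multiplies $\eta$ by at least $1/(1+x)$, where $x=\mu/\Lambda$. This holds even if $n$ is chosen adaptively in each round. The choice $\alpha n=\tau_1$ gives $\rho(\tau_1)=(4+x)/(2+x)^2$, and
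$$\log\frac{(2+x)^2}{4+x}\ge\frac34\log(1+x).$$
Indeed, both sides vanish at $x=0$, and comparing derivatives reduces to $x^2+10x\ge0$. In the limit of Theorem 4, this choice therefore needs at most $4/3$ times the worst-case number of backpropagations of any schedule, up to rounding.

For $L\gg\Lambda\gg\mu$ and $\alpha=1/L$, the saving over PGD with the same step size is a factor of about $3L/(4\Lambda)$. It comes from the curvature of the first layer. If $f$ is affine, the best constant $\Lambda$ is simply the smoothness constant of $\mathcal A$ on $\mathcal X$.

Finally, the method of successive approximations, which fully optimizes the frozen Hamiltonian, is known to diverge in general (Chernousko and Lyubushin, 1982; Li et al., 2018). Theorem 4 shows that in our setting every finite freezing time is safe exactly when $\Lambda\le\mu/2$.

## 5. Conclusion

Freezing the costate causes no persistent error below a stability threshold. We have located that threshold to leading order and found the exact rate on a range that contains a nearly optimal number of inner steps. The exact limiting rate for $\tau_1<\tau<\tau^\star$ remains open. For $\Lambda\ge\mu$, we have determined $1-\mathcal Q$ there up to an absolute constant. Our analysis does not cover signed gradient steps or inner problems without strong concavity.

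## 6. Appendix

Let $\eta^\star$ be the maximizer of $\mathcal A$ on $\mathcal X$, and write $\partial F=\nabla F+N_{\mathcal X}$. For $\eta,z\in\mathcal X$ and $g\in\partial F(\eta)$, strong convexity gives
$$F(z)\ge F(\eta)+\langle g,z-\eta\rangle+\tfrac\mu2\|z-\eta\|^2,\qquad \mu^2\|\eta-\eta^\star\|^2\le2\mu F(\eta)\le\|g\|^2. \tag{4}$$
Put $d_k=\eta_{k+1}-\eta_k$ and $e_k=Df(\eta_k)^\top(p(\eta_k)-p(\eta_0))$. By (2) and Assumption 1,
$$\nu_k:=e_k-\nabla F(\eta_k)-d_k/\alpha\in N_{\mathcal X}(\eta_{k+1}),\qquad\|e_k\|\le\Lambda\|\eta_k-\eta_0\|. \tag{5}$$
Convexity and smoothness give $F(\eta_{k+1})-F(z)\le\langle\nabla F(\eta_k),\eta_{k+1}-z\rangle+\frac L2\|d_k\|^2$. With (5) and $\alpha L\le1$, this yields, for all $z\in\mathcal X$,
$$F(\eta_{k+1})-F(z)\le\langle e_k,\eta_{k+1}-z\rangle+\frac{\|\eta_k-z\|^2-\|\eta_{k+1}-z\|^2}{2\alpha}. \tag{6}$$

**Proof of Lemma 1.** The frozen gradient is $\chi\eta_0+(\lambda-\chi)\eta$. It differs from $F'(\eta)=\lambda\eta$ by $\chi(\eta-\eta_0)$, so the assumptions hold. Before projection, a step is the nondecreasing map
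$$T(\eta)=(1-\alpha(\lambda-\chi))\eta-\alpha\chi\eta_0.$$
By induction, $T^n\eta_0$ is the expression inside the projection in the statement. By symmetry take $\eta_0\ge0$, so that $T^k\eta_0$ is nonincreasing in $k$. If $T^k\eta_0\ge-1>T^{k+1}\eta_0$, then $T(-1)<-1$, and the projected iterates stay at $-1$ from step $k+1$ on. ∎

We will twice use the following observation. A quadratic form in several vectors, with scalar coefficients, is nonpositive if it is nonpositive for scalar arguments. If the gradient of the scalar form vanishes at a point $\xi$, the form is invariant under translation along $\xi$. It then suffices to check its sign on one coordinate hyperplane that does not contain $\xi$.

**Proof of Theorem 2.** The slow network attains the stated ratio for every $m$, so only the upper bound needs proof. Multiplying the loss by $\alpha$, we may assume $\alpha=1$ and $L\le1$. Set
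$$Y_k=\sum_{i<k}\zeta^i,\qquad \rho_k=1-\mu Y_k=\zeta^k+\Lambda Y_k,\qquad s_k=\frac{\Lambda Y_k}{\zeta^k}=\frac{\Lambda(\zeta^{-k}-1)}{\mu+\Lambda}.$$
Since $(\zeta^{-j}-1)(\zeta^{-k}-1)\le(\zeta^{-(j+k)/2}-1)^2$, condition (3) implies
$$s_js_k\le1-L\qquad\text{whenever }j+k=n-1. \tag{7}$$
Our Lyapunov function pairs the trajectory of the slow network with its time reversal:
$$V_k=2w_kF(\eta_k)+P_k\|\eta_k-\eta_0\|^2,\qquad w_k=\frac{\rho_{n-k}}{\rho_k},\qquad P_k=\frac{\Lambda Y_{n-k}}{Y_k}.$$
The second term is omitted for $k=0$. Thus $V_0=2\rho_nF(\eta_0)$ and $V_n=2F(\eta_n)/\rho_n$, and it suffices to prove $V_{k+1}\le V_k$.

*Inequalities for one step.* Fix $k$ and let $j=n-1-k$, $d=d_k$ and $y=\eta_k-\eta_0$. The function $\hat F=F+\langle\nu_k,\cdot-\eta_{k+1}\rangle$ is at most $F$ on $\mathcal X$ and equals $F$ at $\eta_{k+1}$. Define $g$ and $b$ by
$$\nabla\hat F(\eta_k)=g,\qquad\nabla\hat F(\eta_{k+1})=g+\mu d+b.$$
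By (5), $g+d=e_k$. Strong convexity and $\hat F(\eta^\star)\le0$ give
$$2\mu\hat F(\eta_k)\le\|g\|^2,\qquad2\mu\hat F(\eta_{k+1})\le\|g+\mu d+b\|^2. \tag{8}$$
We also have the standard two-point inequality
$$2\hat F(\eta_{k+1})-2\hat F(\eta_k)\le2\langle g+b,d\rangle+\mu\|d\|^2-\frac{\|b\|^2}{L-\mu}. \tag{9}$$
To obtain it, consider the convex, $(L-\mu)$-smooth function $\hat F-\frac\mu2\|\cdot\|^2$. Compare its tangent plane at $\eta_{k+1}$ with its quadratic upper bound at $\eta_k$, both evaluated at $\eta_k+b/(L-\mu)$. This point lies within $\|d\|$ of $\mathcal X$, so Assumption 2 applies.

*The quadratic form.* For $k\ge1$, define the positive multipliers
$$\omega=\frac{\rho_j}{\rho_k},\qquad a=\frac{\zeta^j}{\rho_k},\qquad a'=\frac{\omega\zeta^k}{\rho_{k+1}},\qquad c=\frac{\zeta^j}{\Lambda Y_k}.$$
They satisfy $w_{k+1}=\omega+\mu a'$ and $w_k=\omega-\mu a$. Combining (5), (8), (9) and $F(\eta_k)\ge\hat F(\eta_k)$ gives
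$$\begin{aligned}V_{k+1}-V_k\le{}&a'\|g+\mu d+b\|^2+a\|g\|^2+\omega\Big(2\langle g+b,d\rangle+\mu\|d\|^2-\frac{\|b\|^2}{L-\mu}\Big)\\&+c\big(\Lambda^2\|y\|^2-\|g+d\|^2\big)+P_{k+1}\|y+d\|^2-P_k\|y\|^2.\end{aligned} \tag{10}$$
At $(g,d,b,y)=(-\rho_k,\zeta^k,0,Y_k)$, the partial derivatives of the scalar form, divided by two, are
$$\begin{aligned}b:&\quad-a'\rho_{k+1}+\omega\zeta^k=0,& g:&\quad-a\rho_k+c\Lambda Y_k=0,\\ d:&\quad-\rho_j+\zeta^j+\Lambda Y_j=0,& y:&\quad\Lambda(\zeta^j+Y_j-Y_{j+1})=0,\end{aligned}$$
where the first identity was used in the next two. It therefore suffices to consider $d=0$, where the form equals
$$a'(g+b)^2-(c-a)g^2-\frac{\omega b^2}{L-\mu}-\Lambda Y_j\Big(\frac1{Y_k}-\frac1{Y_{k+1}}\Big)y^2.$$
Here $c-a=\zeta^{j+k}/(\Lambda Y_k\rho_k)>0$. By Cauchy–Schwarz, the form is nonpositive provided that
$$a'\Big(\frac1{c-a}+\frac{L-\mu}{\omega}\Big)=\frac{(1+s_j)s_k+L-\mu}{1+s_k-\mu}\le1.$$
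This is exactly (7).

For $k=0$ we have $y=0$ and $g=-d$, and (10) holds without the terms in $c$ and $P_0$. Using $a+P_1=\rho_j$, its right side reduces to $\rho_j\big(\frac1{1-\mu}-\frac1{L-\mu}\big)\|b\|^2\le0$. ∎

The next proof uses a moving comparison point, a device from the last-iterate analysis of subgradient methods (Zamani and Glineur, 2023).

**Proof of Theorem 3.** For part 2, Lemma 1 shows that a round is $\eta\mapsto\Pi_{\mathcal X}[(1-\alpha\Lambda n)\eta]$. The multiplier is below $-1$, so every nonzero start reaches the cycle $\{1,-1\}$.

For part 1, again normalize $\alpha=1$. Choose an integer $1\le M\le n$, let $M_k=\min\{M,n-k\}$, and define
$$z_0=\eta_0,\qquad\delta_k=\frac{\eta_{k+1}-z_k}{M_k},\qquad z_{k+1}=z_k+\delta_k.$$
Then $z_n=\eta_n$ and $\eta_{k+1}-z_{k+1}=(M_k-1)\delta_k$. Convexity and (6) give
$$F(z_{k+1})-F(z_k)\le\frac{F(\eta_{k+1})-F(z_k)}{M_k}\le\langle e_k,\delta_k\rangle+\frac{\|\eta_k-z_k\|^2}{2M_k}-\frac{M_k}{2}\|\delta_k\|^2.$$
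Summing over $k$,
$$F(\eta_n)-F(\eta_0)\le\sum_k\langle e_k,\delta_k\rangle-\Sigma,\qquad\Sigma=\sum_kc_k\|\delta_k\|^2,$$
where $c_k=1-\frac1{2M}$ for $k<n-M$, and $c_k=\frac12$ otherwise.

By (5), $\|e_k\|\le\Lambda\sum_{i<k}\|\delta_i\|+\Lambda(M-1)\|\delta_{k-1}\|$, with $\delta_{-1}=0$. Hence
$$\sum_k\langle e_k,\delta_k\rangle\le\frac\Lambda2\Big(\sum_k\|\delta_k\|\Big)^2+\Lambda\Big(M-\frac32\Big)\sum_k\|\delta_k\|^2\le\frac{\Lambda B_M}2\,\Sigma,$$
where
$$B_M=n+\frac{n-M}{2M-1}+5M-6.$$
The second inequality uses Cauchy–Schwarz with $\sum_k1/c_k=n+M+\frac{n-M}{2M-1}$. It also uses $\sum_k\|\delta_k\|^2\le2\Sigma$, which is an equality when $M=1$.

We have $B_1=2n-2$, which is at most $n+4\sqrt n$ for $n\le9$. For $n\ge9$, the choice $M=\lceil(\sqrt n+1)/2\rceil$ gives $B_M\le n+\frac72\sqrt n+\frac32\le n+4\sqrt n$. Under the hypothesis, some $M$ therefore has $\Lambda B_M<2$, and
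$$F(\eta_0)-F(\eta_n)\ge(1-\Lambda B_M/2)\,\Sigma.$$
Finally, (5) shows that
$$e_{n-1}-d_{n-1}+\nabla F(\eta_n)-\nabla F(\eta_{n-1})\in\partial F(\eta_n).$$
Its squared norm is at most $C\Sigma$, with $C$ depending only on $n$ and $\Lambda$. By (4), $F(\eta_n)\le C'(F(\eta_0)-F(\eta_n))$ with $C'$ independent of the network. Thus $\mathcal Q\le C'/(1+C')<1$. ∎

For Theorem 4 we pass to continuous time. A *frozen flow* is a Lipschitz curve $z:[0,\tau]\to\mathcal X$ such that, with $y=z-z(0)$ and $v=\dot z$, for almost every $t$
$$v=e-g,\qquad g\in\partial F(z),\qquad\|e\|\le\Lambda\|y\|.$$
Normal vectors at $z(t)$ are orthogonal to $v(t)$, so $\frac d{dt}F(z)=\langle g,v\rangle$ almost everywhere. Let $\mathcal Q_0(\tau)$ be the supremum of $F(z(\tau))/F(z(0))$ over all frozen flows with $F(z(0))>0$, with $\mu,\Lambda$ fixed and $L$ arbitrary.

**Lemma 6.** The following hold.

1. If $\tau\le\tau_1$, then $\mathcal Q_0(\tau)\le\rho(\tau)^2$.
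2. On compact subsets of $(0,\tau^\star)$, the supremum of $\mathcal Q_0$ is less than $1$.
3. If $\Lambda\ge\mu$ and $\Lambda\tau<2$, then $1-\mathcal Q_0(\tau)\ge2c_0\min\{\mu\tau,2-\Lambda\tau\}$ for an absolute constant $c_0>0$.

**Proof.** *Part 1.* Write $\zeta=e^{-(\mu+\Lambda)t}$, $Y=(1-\zeta)/(\mu+\Lambda)$, $\rho=\rho(t)=\zeta+\Lambda Y$ and $s=\Lambda Y/\zeta$. A bar denotes evaluation at $\tau-t$. As for (7), the condition $\tau\le\tau_1$ gives $s\bar s\le1$. Set
$$w=\frac{\bar\rho}\rho,\qquad P=\frac{\Lambda\bar Y}Y,\qquad a=\frac{\bar\zeta+w\zeta}{\rho},\qquad c=\frac{\bar\zeta}{\Lambda Y}.$$
Then $\dot w=\mu a$ and $\dot P=-c\Lambda^2-P\zeta/Y$. By (4) and $\|g+v\|\le\Lambda\|y\|$, the function $V=2wF(z)+P\|y\|^2$ satisfies
$$\dot V\le a\|g\|^2+2w\langle g,v\rangle-c\|g+v\|^2+2P\langle y,v\rangle-\frac{P\zeta}Y\|y\|^2.$$
At $(g,v,y)=(-\rho,\zeta,Y)$, the halved partial derivatives of the scalar form are $-a\rho+w\zeta+\bar\zeta$, $-\bar\rho+\bar\zeta+\Lambda\bar Y$ and $P\zeta-P\zeta$. All three vanish. On $v=0$ the form is nonpositive if $a\le c$, which is equivalent to $s\bar s\le1$. Hence $V$ is nonincreasing. Since $z$ is Lipschitz, $P\|y\|^2\to0$ as $t\downarrow0$. Comparing the endpoint values of $V$ proves part 1.

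*Part 2.* Let $\lambda=\max\{\mu,\Lambda\}$, $h=\lambda-\Lambda$ and $U(t)=\int_0^te^{-hr}dr$. The condition $\tau<\tau^\star$ says exactly that $\lambda U(\tau)<2$. Define
$$W=F(z)-F(z(0))+\Big(\frac1U-\frac\lambda2\Big)\|y\|^2,\qquad b=\frac yU,\qquad u=v+hy-b,\qquad\epsilon=e-\Lambda y.$$
Since $\dot U=1-hU$, we have
$$\dot b=u/U,\qquad g=\epsilon-u+(\lambda U-1)b. \tag{11}$$
If $h>0$, then $\lambda=\mu$, and (4) gives $F(z)-F(z(0))\le\langle g,y\rangle-\frac\lambda2\|y\|^2$. Thus, whether or not $h=0$,
$$\dot W+hW\le\langle g-\lambda y+2b,\,v+hy\rangle-\|b\|^2=\langle\epsilon,b+u\rangle-\|u\|^2.$$
The constraint $\|e\|\le\Lambda\|y\|$ is equivalent to $\langle\epsilon,b\rangle\le-\|\epsilon\|^2/(2\Lambda U)$. By the arithmetic–geometric mean inequality,
$$\dot W+hW\le-\Big(1-\sqrt{\Lambda U/2}\Big)\Big(\|u\|^2+\frac{\|\epsilon\|^2}{2\Lambda U}\Big).$$
Since $W(0+)=0$, the decrease $E=F(z(0))-F(z(\tau))$ satisfies
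$$E\ge\Big(\frac1{U(\tau)}-\frac\lambda2\Big)\|y(\tau)\|^2+\int_0^\tau e^{-h(\tau-t)}\Big(1-\sqrt{\Lambda U/2}\Big)\Big(\|u\|^2+\frac{\|\epsilon\|^2}{2\Lambda U}\Big)dt. \tag{12}$$
All coefficients are positive because $\Lambda U\le\lambda U(\tau)<2$.

Let $C$ denote constants that depend only on $\mu,\Lambda,\tau$ and are locally bounded for $\tau\in(0,\tau^\star)$. By (11) and (12), $\|b\|^2\le CE$ on $[\tau/2,\tau]$, and hence $\int_{\tau/2}^\tau(\|g\|^2+\|v\|^2)\le CE$. By (4), $F(z(t))\le CE$ at some time in this interval. Integrating $\frac d{dt}F(z)=\langle g,v\rangle$ from that time gives $F(z(\tau))\le CE$. Thus $\mathcal Q_0(\tau)\le C/(1+C)$.

*Part 3.* Rescale the loss and time so that $\Lambda=1$. Now $h=0$, $U=t$ and $\tau<2$, and $C$ denotes absolute constants. Let $J=\int_0^\tau\|v\|^2$, and let $\ell(t)\le\sqrt{\tau J}$ be the arclength of $z$ up to time $t$. Since $\|e\|\le\|y\|\le\ell$, we have $\int\|e\|\|v\|\le\ell(\tau)^2/2\le\tau J/2$. Consequently
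$$E\ge(1-\tau/2)J,\qquad|F(z(t))-F(z(0))|\le2J,\qquad\int_0^\tau\|g\|^2\le10J. \tag{13}$$

We claim that on some interval $I$ of length at least $\tau/2$, the mean $g_I$ of $g$ satisfies $\|g_I\|^2\le CE/\tau$. If $\tau\le3/2$, take $I=[0,\tau]$ and use (13). Otherwise take $I=[1/2,3/2]$. On this interval (12) gives $\int_I(\|u\|^2+\|\epsilon\|^2)\le CE$, so $\|b(t)-b(1)\|^2\le CE$. As $\int_I(t-1)\,dt=0$, equation (11) gives
$$g_I=\int_I\big(\epsilon-u+(t-1)(b(t)-b(1))\big)dt,$$
and the claim follows.

Now average the inequality $F(z)\le\langle g,y\rangle+\langle g,z(0)-\eta^\star\rangle$ over $I$. By (4) and (13),
$$F(z(0))\le CJ+\|g_I\|\sqrt{2F(z(0))/\mu}.$$
Therefore $F(z(0))\le C\big(\frac1{2-\tau}+\frac1{\mu\tau}\big)E$, which proves part 3. ∎

It remains to compare rounds with flows, uniformly in $L$. We do this by adding variational inequalities, following the approach of Nochetto et al. (2000).

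**Lemma 7.** Let $n\ge3$, $\alpha=\tau/n\le1/L$ and $M=\lceil n^{1/3}\rceil$. Then
$$\mathcal Q(\alpha,n)\le\mathcal Q_0(\tau-M\alpha)+Cn^{-1/3},$$
where $C$ depends only on $\mu$, $\Lambda$ and $\tau$.

**Proof.** Rescale so that $F(\eta_0)=1$, keeping $\mu,L,\Lambda$ unchanged. From (4), (5) and (6) with $z=\eta_k$,
$$F(\eta_{k+1})-F(\eta_k)\le\alpha\|e_k\|^2-\frac{\|d_k\|^2}{4\alpha},\qquad\|e_k\|^2\le\frac{4\Lambda^2}\mu\big(F(\eta_k)+1\big). \tag{14}$$
Gronwall's inequality gives $\|e_k\|\le C$. Summing (14), the piecewise linear interpolant $\eta(t)$, with $\eta(k\alpha)=\eta_k$, satisfies $\int_0^\tau\|\dot\eta\|^2\le C$.

Let $\tilde e_k(z)$ be the projection of $e_k$ onto the ball of radius $\Lambda\|z-\eta_0\|$ about the origin. It is $\Lambda$-Lipschitz in $z$, and $\|e_k-\tilde e_k(z)\|\le\Lambda\|\eta_k-z\|$. Starting from $z(0)=\eta_0$, solve
$$\dot z\in\tilde e_k(z)-\partial F(z)\qquad\text{on }[k\alpha,(k+1)\alpha].$$
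We use the fact that $\dot z\in-Bz$ has a Lipschitz solution on bounded intervals when $B+\Lambda I$ is maximal monotone and the initial point is in the domain of $B$ (Brezis, 1973, Chapter III). The resulting curve is a frozen flow. Since $\frac d{dt}F(z)\le\frac12\|\tilde e_k\|^2-\frac12\|\dot z\|^2$, it satisfies $\int_0^\tau\|\dot z\|^2\le C$.

Add (6), evaluated at $z(t)$, to the inequality $F(z)-F(\eta_{k+1})\le\langle\tilde e_k-\dot z,z-\eta_{k+1}\rangle$. After rearranging,
$$\frac12\frac d{dt}\|\eta-z\|^2\le\langle e_k-\tilde e_k,\eta_{k+1}-z\rangle+\langle\dot z,\eta_{k+1}-\eta\rangle+\Big\langle\dot\eta,\eta-\frac{\eta_k+\eta_{k+1}}2\Big\rangle.$$
The right side is at most $2\Lambda\|\eta-z\|^2+C\alpha(\|\dot\eta\|^2+\|\dot z\|^2)$. Gronwall's inequality now gives $\|\eta-z\|^2\le C\alpha$ on $[0,\tau]$.

Let $\hat z=z(\tau-M\alpha)$. Then $\|\eta_{n-M}-\hat z\|^2\le C\alpha$, and $\|\eta_k-\hat z\|\le C\sqrt{M\alpha}$ for $k\ge n-M$. For these $k$, (14) also gives $F(\eta_n)\le F(\eta_k)+CM\alpha$. Averaging (6) at $\hat z$ over the last $M$ steps,
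$$F(\eta_n)\le F(\hat z)+C\big(\sqrt{M\alpha}+1/M+M\alpha\big)\le\mathcal Q_0(\tau-M\alpha)+Cn^{-1/3}.\qquad∎$$

**Proof of Theorem 4.** Since $M\alpha\to0$, Lemmas 6 and 7 give all the upper bounds on $\mathcal Q$. The lower bounds follow from Lemma 1.

The multiplier of the slow network is $\rho_n$, which tends to $\rho(\tau)$. This completes part 1. The multiplier of the overshooting network tends to $1-\lambda U(\tau)$, which is below $-1$ when $\tau>\tau^\star$. This completes part 2. In part 3, the slow network gives $1-\mathcal Q\le1-\rho_n^2\le2\mu\tau$. The overshooting network gives $1-\mathcal Q\le1-(1-\Lambda\tau)^2\le2(2-\Lambda\tau)$. ∎

**Proof of Theorem 5.** Write the direction used at iteration $r$ as $\nabla\mathcal R+\xi+b$. Here $\xi$ is the sampling error at the exact maximizers, and $b$ is the error caused by the adversary. By (4) and Assumption 3,
$$\|b\|^2\le2L_{\theta\eta}^2\Delta_{\mathcal A}\mathcal Q^m/\mu.$$
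Smoothness, $\gamma L_{\mathcal R}\le1/2$ and $\|\nabla\mathcal R+\xi+b\|^2\le2\|\nabla\mathcal R+b\|^2+2\|\xi\|^2$ give
$$\mathcal R(\theta^{r+1})\le\mathcal R(\theta^r)-\frac\gamma2\|\nabla\mathcal R\|^2+\frac\gamma2\|b\|^2-\gamma\langle\nabla\mathcal R,\xi\rangle+L_{\mathcal R}\gamma^2\|\xi\|^2.$$
Taking expectations and summing bounds the average squared gradient by $2\Delta/(\gamma N)+2L_{\mathcal R}\gamma\sigma^2$ plus the bound on $\|b\|^2$. Substituting $\gamma$ gives the stated inequality.

For the last assertion, use one data point. Apply the slow network to $\eta-\theta$ and add a term in $\theta$, so that
$$\mathcal A(\eta,\theta)=\mu(\theta-\bar\theta)^2-\tfrac\mu2(\eta-\theta)^2,\qquad\bar\theta=\tfrac12-\tfrac14\rho_n^m.$$
Start every run of the adversary at $\eta=0$. For $|\theta|<1$, the training direction is $2\mu(\theta-\bar\theta)-\mu\rho_n^m\theta$, so training started at $\theta^0=1/2$ never moves. At this point $\|\nabla\mathcal R\|^2=\mu^2\rho_n^{2m}/4$. This equals the last term of the bound, since $L_{\theta\eta}=\mu$ and $\Delta_{\mathcal A}=\mu/8$. ∎
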